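# STAR NUMBERS GOVERN THE HORIZON COST OF STOCHASTIC AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When do longer trajectories make a shared next-token rule harder to learn? For deterministic rules of finite VC dimension, they never do. For stochastic rules, the general upper bounds grow as $\log M$ with the horizon $M$. We determine the horizon dependence class by class, up to an iterated logarithm. Take any class of pseudo-dimension $d$ whose token probabilities are at least $\gamma$. The number $m$ of full trajectories needed to learn the trajectory law to squared Hellinger error $\epsilon$, in the worst case over state maps, satisfies

$$\frac{c\,\log \mathfrak s(M)}{\epsilon\log(1/\gamma)}\;\le\; m\;\le\;\frac{Cd}{\epsilon}\left[\log\frac{d\,\mathfrak s(M)}{\gamma\epsilon}+\log^*M\right].$$

Here $\mathfrak s(M)\le M$ is a star number of the one-step class, and the lower bound assumes $\mathfrak s(M)\ge8$. The upper bound is attained by a proper estimator, tolerates misspecification, and needs no mixing. If states do not depend on generated tokens, the $\log^*M$ term disappears, and learning is horizon-free exactly when the star number is bounded.

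Several consequences follow. Adding constant token noise to a deterministic class with infinite star number makes $\log M$ necessary. A semialgebraic class costs either $O(\log^*M)$ or $\Omega(\log\log\log M)$, and the rates $\log\log\log M$, $\log\log M$ and $\log M$ all occur with one parameter. Bounded ReLU networks need $\Theta(\log M)$ trajectories, while bounded tanh networks need $O(\log\log M)$.

## 1 INTRODUCTION

A trajectory of length $M$ shows the learner $M$ applications of one rule. It also asks the learner to get $M$ applications right. Whether these two effects cancel is a basic question about chain-of-thought supervision.

For deterministic rules they cancel exactly. The $\log M$ factor of Joshi et al. (2025) was removed by Hanneke et al. (2026), and Li (2026) proved that full traces can be learned at the optimal one-step rate. Li lists randomized policies among the extensions left open. For stochastic rules, Dewasurendra (2026) proved a Hellinger oracle inequality with complexity $p\log(MD)$ when the token probabilities are degree-$D$ rational functions of $p$ parameters. The lower bound in that paper uses $M=1$. It leaves open whether the horizon has any cost, and which property of a model would determine the cost.

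We identify that property. A *star* consists of a central rule and $N$ alternatives, each of which departs from the center at its own state and nearly agrees with it at the other $N-1$ states. Let $\mathfrak s(M)$ be the size of the largest star whose departures are all detectable within $M$ tokens. For a fixed class with finite pseudo-dimension and bounded logits, and for fixed small accuracy, we prove

$$\log\mathfrak s(M)\;\lesssim\;\text{number of trajectories}\;\lesssim\;\log\mathfrak s(M)+\log^*M, \tag{1}$$

up to additive constants. Here $\log^*M$ is the number of times one must apply $\log_2$ to bring $M$ down to at most $1$. It is at most $5$ for $M\le2^{65536}$.

The lower bound is a direct testing argument. The substance of (1) is the upper bound, which says that stars are essentially the only obstruction, even when states depend arbitrarily on earlier tokens.

Such feedback defeats uniform concentration along a path. Consider noisy thresholds on the line, which have bounded star number. A path can walk toward the true threshold and stop after the first run of $c\log M$ flipped tokens. A wrong threshold placed at that run then has a polynomially large likelihood ratio. Nearly every path can therefore give strong support to some wrong rule.

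We show that independent paths rarely support the *same* wrong rule. The proof has two steps. First, in the absence of large stars, the deviations of all rules along a path can be clipped to an envelope whose size does not otherwise depend on $M$. Clipping leaves nearby rules unchanged and keeps distant rules distant. Second, we compare nets of clipped rules at scales $L,2^L,2^{2^L},\ldots$. For any one rule, each scale spoils only $O(d)$ trajectories.

**Contributions.**

1. We prove a proper, misspecified oracle inequality in which $\log\mathfrak s(M)+\log^*M$ takes the place of $\log M$. It needs no algebraic structure.
2. We prove a $\log\mathfrak s(M)$ lower bound for every class under study and every learner.
3. We deduce that one trajectory is worth $M$ independent tokens, up to a factor $d\log(1/\gamma)$ and a nearly horizon-free additive term.
4. We prove a gap theorem for semialgebraic classes, separate ReLU from tanh networks, and show that the factor $p\log M$ for polynomial path models cannot be improved.

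## 2 Setting

Let $\mathcal A$ be an alphabet of size $K\ge2$, and let $\mathcal S$ be an arbitrary state space. A rule $f$ assigns a distribution $p_f(\cdot\mid s)$ on $\mathcal A$ to each state. We adjoin a blank state $\bot$, used for padding, at which every rule is uniform. The class $\mathcal F$ satisfies two assumptions throughout.

- **Finite dimension.** The functions $(s,a)\mapsto p_f(a\mid s)$ have pseudo-dimension, or VC-subgraph dimension, at most $d$, where $d\ge1$.
- **Probability floor.** $p_f(a\mid s)\ge\gamma>0$ for all $f,s,a$. In particular, $K\le1/\gamma$.

The floor holds whenever the output logits are bounded. It places no restriction on internal weights.

Prompts lie in a countable set $\mathcal X$, such as a set of strings, so no measurability questions arise. A known *state map* $\varphi$ sends a prompt and a prefix to a state in $\mathcal S\cup\{\bot\}$. A path $y=(x,z_1,\ldots,z_M)$ has states $s_t=\varphi(x,z_{<t})$ and likelihood

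$$q_f(y)=\prod_{t=1}^Mp_f(z_t\mid s_t).$$

The state map has *no feedback* if $s_t$ depends only on $x$ and $t$.

The learner sees $n$ independent paths $Y_1,\ldots,Y_n$ from a law $S$ with unknown prompt marginal $P_X$. Put $Q_f(y)=P_X(x)q_f(y)$ and $h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. Then $h^2(S,Q_f)$ is the conditional squared Hellinger error averaged over prompts. We abbreviate $h_s(f,g)=h(p_f(\cdot\mid s),p_g(\cdot\mid s))$.

Let $m(M,\epsilon)$ be the least $n$ with the following property. For every prompt space and state map, some learner achieves squared Hellinger error at most $\epsilon$ with probability at least $2/3$, for every $P_X$ and every $S=Q_f$ with $f\in\mathcal F$. The learner may output any conditional law. Thus $m(1,\cdot)$ is the sample complexity of the one-step problem.

The letters $c,C$ denote positive universal constants, except in statements about a fixed class.

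### 2.1 Stars visible within a horizon

**Definition 1** (Star number). An *$N$-star at horizon $M$* consists of rules $f_0,f_1,\ldots,f_N\in\mathcal F$ and states $s_1,\ldots,s_N$ such that, for all $j,k\in\{1,\ldots,N\}$,

$$a_k:=h^2_{s_k}(f_k,f_0)\ge\frac NM,\qquad h^2_{s_k}(f_j,f_0)\le\frac{a_k}N\quad(j\ne k).$$

Let $\mathfrak s(M)$ be the largest such $N$, or $1$ if there is none.

The function $\mathfrak s$ is nondecreasing, and $1\le\mathfrak s(M)\le M$. It involves only the one-step class. The definition adapts the star number of Hanneke & Yang (2015) and its real-valued version in Foster et al. (2021). Here each state has its own scale $a_k$, since a path can amplify a small deviation by revisiting that state.

## 3 Main results

We use the rho-estimator of Baraud & Birgé (2018). Define

$$T(f,g)=\sum_{i=1}^n\tanh\Big(\tfrac14\log\frac{q_g(Y_i)}{q_f(Y_i)}\Big),$$

and let $\widehat f\in\mathcal F$ minimize $\sup_{g\in\mathcal F}T(f,g)$ to within $1$. The estimator does not use $P_X$, $d$, $\gamma$ or $\mathfrak s$.

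**Theorem 2** (Star-number oracle inequality). *For every state map, every law $S$, every $n\ge1$ and every $0<\delta<1$, with probability at least $1-\delta$,*

$$h^2(S,Q_{\widehat f})\le C\left[\inf_{f\in\mathcal F}h^2(S,Q_f)+\frac{d\log(n\,\mathfrak s(M)/\gamma)+d\log^*M+\log(1/\delta)}n\right].$$

*If the state map has no feedback, the term $d\log^*M$ can be omitted.*

Since $\mathrm{TV}^2\le2h^2$, the same bound controls the squared error of the final-token probability and of every $[0,1]$-valued path statistic.

**Theorem 3** (Horizon dependence of every class). *For $0<\epsilon\le1/40$,*

$$m(M,\epsilon)\le\frac{Cd}\epsilon\left[\log\frac{d\,\mathfrak s(M)}{\gamma\epsilon}+\log^*M\right].$$

*If $\mathfrak s(M)\ge8$, then already for a state map without feedback,*

$$m(M,\epsilon)\ge\frac{c\log\mathfrak s(M)}{\epsilon\log(1/\gamma)}.$$

*Over state maps without feedback, the sample complexity is bounded in $M$ if and only if $\mathfrak s$ is bounded.*

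The same quantity controls the one-step problem at accuracy $\epsilon/M$.

**Corollary 4** (Trajectories and independent tokens). *Both bounds of Theorem 3 also hold for $m(1,\epsilon/M)/M$. Consequently,*

$$m(M,\epsilon)\le Cd\log(1/\gamma)\,\frac{m(1,\epsilon/M)}M+\frac{Cd}\epsilon\left[\log\frac d{\gamma\epsilon}+\log^*M\right].$$

The general reduction of Doron-Arad et al. (2026), stated in KL divergence, keeps one token from each trajectory. Its bound is therefore the one-step complexity at accuracy $\epsilon/M$, with no division by $M$.

### 3.1 Noisy deterministic classes and semialgebraic classes

In Corollary 5, Theorem 6 and Corollary 8, the class and $\epsilon\le1/40$ are fixed and $M\to\infty$.

**Corollary 5** (The cost of token noise). *Let $\mathcal H$ be a class of deterministic binary rules with finite VC dimension. Flip each token independently with a fixed probability $\gamma\in(0,1/2)$. If the Hanneke–Yang star number of $\mathcal H$ is infinite, then $m=\Theta(\log M)$. Otherwise $m=O(\log^*M)$.*

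Intervals on the line and halfplanes have infinite star number. For these classes the deterministic horizon-free theorem fails under any fixed level of noise.

Call a class *semialgebraic* if its parameters and states are real vectors and the graph of $(\theta,s)\mapsto p_\theta(\cdot\mid s)$ is defined by a Boolean combination of polynomial inequalities with integer coefficients.

**Theorem 6** (A gap and three rates). *For a semialgebraic class with a probability floor, exactly one of the following holds.*

1. *$\mathfrak s$ is bounded, and $m=O(\log^*M)$.*
2. *$m=\Theta(\log\mathfrak s(M))$, and $m=\Omega(\log\log\log M)$.*

*For $\theta,s\in(0,\frac12]$, the classes $p_\theta(1\mid s)=\frac12+\frac s2\mathbf 1\{s\in I_\theta\}$ behave as follows.*

| $I_\theta$ | $\mathfrak s(M)$ | $m(M,\epsilon)$ |
|---|---|---|
| $(0,\theta]$ | $\Theta(1)$ | $O(\log^*M)$ |
| $[\theta^2,\theta]$ | $\Theta(\log\log M)$ | $\Theta(\log\log\log M)$ |
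| $[\theta/2,\theta]$ | $\Theta(\log M)$ | $\Theta(\log\log M)$ |
| $\{\theta\}$ | $\Theta(M)$ | $\Theta(\log M)$ |

### 3.2 Polynomial path models and neural networks

**Proposition 7** (The factor $p\log M$ is necessary). *For every $p\ge1$, $M\ge16$ and $\epsilon\le c$, there is a $(p,2)$ polynomial path model in the sense of Dewasurendra (2026), with floor $1/4$, whose trajectory law requires at least $cp\log(M)/\epsilon$ trajectories to learn to error $\epsilon$.*

This model has pseudo-dimension $O(p)$. Hence the product $d\log\mathfrak s(M)$ in Theorem 2 cannot be improved in general.

**Corollary 8** (The activation matters). *Fix a network with inputs in $[0,1]^k$, one hidden layer of at least three units, weights and biases in $[-2,2]$, and a logistic output. With ReLU units, $m=\Theta(\log M)$. With tanh units, $m=O(\log\log M)$.*

## 4 Why a long path has a small envelope

Write $\mathfrak s=\mathfrak s(M)$ and fix a rule $f_0\in\mathcal F$. The following lemma is the only place where the upper bound uses stars.

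**Lemma 9** (Envelope). *For any states $s_1,\ldots,s_M$ and any $R\ge1$, there are $\sigma_1,\ldots,\sigma_M\in[0,1]$ with $\sum_t\sigma_t\le48\mathfrak s^3R$ such that every $f\in\mathcal F$ satisfies*

$$\sum_t\min\{h^2_{s_t}(f,f_0),\sigma_t\}\ge\min\Big\{R,\sum_th^2_{s_t}(f,f_0)\Big\}. \tag{2}$$

*Proof.* Put $e_t(f)=h^2_{s_t}(f,f_0)$. The set of $\sigma\in[0,1]^M$ satisfying (2) for all $f$ is closed and contains the all-ones vector. Choose a member with least sum.

If $\sigma_t>0$, halving $\sigma_t$ violates (2) for some rule $f^t$. That rule satisfies

$$e_t(f^t)>\sigma_t/2,\qquad\sum_u\min\{e_u(f^t),\sigma_u\}\le R+1.$$

Let $N=\mathfrak s+1$, and say that $t$ *touches* $u$ if $e_u(f^t)>\sigma_u/(2N)$. By the second inequality, the indices touched by $t$ have total $\sigma$-weight at most $2N(R+1)$.

Let $W$ be the total weight of the indices with $\sigma_t\ge2N/M$, and suppose that $W>2N^3(R+1)$. Draw $t_1,\ldots,t_N$ independently from these indices, with probabilities $\sigma_t/W$. For $j\ne k$, the probability that $t_j$ touches $t_k$ is below $N^{-2}$. So in some outcome no such pair touches.

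In that outcome put $a_k=e_{t_k}(f^{t_k})$. Then $a_k>\sigma_{t_k}/2\ge N/M$, and $e_{t_k}(f^{t_j})\le\sigma_{t_k}/(2N)<a_k/N$ for $j\ne k$. This is an $N$-star, a contradiction. Therefore

$$\sum_t\sigma_t\le2N+2N^3(R+1)\le48\mathfrak s^3R.\qquad\square$$

For a path $y$, define the deviation vector

$$v_f(y)=\tfrac1{\sqrt2}\Big(\sqrt{p_f(a\mid s_t)}-\sqrt{p_{f_0}(a\mid s_t)}\Big)_{t\le M,\,a\in\mathcal A}.$$

In Euclidean norm, $\|v_f-v_g\|^2=\sum_th^2_{s_t}(f,g)$. From now on $L$ is an integer with

$$L\ge L_0:=\lceil300\,nd\,\mathfrak s/\gamma\rceil.$$

For each sequence of states, fix an envelope $\sigma$ from Lemma 9 with $R=4L^2$. Let $c_f^L(y)$ be $v_f(y)$ with coordinate $(t,a)$ clipped to $[-\sqrt{\sigma_t},\sqrt{\sigma_t}]$. By (2),

$$\min\{2L,\|v_f\|\}\le\|c_f^L\|\le\|v_f\|.$$

Thus $\|c_f^L\|<2L$ forces $\|c_f^L\|=\|v_f\|$, which means that nothing was clipped. It follows that

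$$\|c_f^L-c_g^L\|\le L^{-4}\ \text{ and }\ \min\{\|v_f\|,\|v_g\|\}\le L\quad\Longrightarrow\quad\|v_f-v_g\|\le L^{-4}. \tag{11}$$

**Lemma 10** (Nets). *For every law $\nu$ on paths, there is a map $\pi:\mathcal F\to\mathcal F$ with at most $L^{19d}$ values such that $\mathbb E_\nu\|c_f^L-c_{\pi f}^L\|^2\le L^{-12}$ for all $f$.*

*Proof.* Give each triple $(y,t,a)$ the mass $\nu(y)\sigma_t(y)$. The total mass $W$ is at most $192K\mathfrak s^3L^2\le L^5$. We may assume $W>0$. On triples of positive mass, put

$$u_f=\tfrac12\big(1+c_f^L(y)_{t,a}/\sqrt{\sigma_t(y)}\big)\in[0,1].$$

At each triple, $u_f$ is a nondecreasing function of $p_f(a\mid s_t)$. Hence $\{u_f\}$ has pseudo-dimension at most $d$.

By Haussler (1995), an $\alpha$-separated subset of such a class in $L^1$ of any probability measure has at most $e(d+1)(2e/\alpha)^d$ elements. Take a maximal one for the normalized masses, with $\alpha=L^{-17}/4$, and map each $f$ to a nearest element. There are at most $L^{19d}$ elements, and

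$$\mathbb E_\nu\|c_f^L-c_{\pi f}^L\|^2=4W\,\mathbb E(u_f-u_{\pi f})^2\le4W\alpha\le L^{-12}.\qquad\square$$

A net built for the data law also works on the sample, apart from a few paths for each rule.

**Lemma 11** (Few badly approximated paths). *Take $\nu=S$ in Lemma 10, and let $k\ge1$. Except with probability $2L^{38d-k}$, every $f\in\mathcal F$ has fewer than $k$ sample paths on which $\|c_f^L-c_{\pi f}^L\|>L^{-4}$.*

Appendix A proves this with a ghost sample $L$ times larger than the real one. The number of exceptions can be taken to be $O(d)$ however large $L$ is.

## 5 From path envelopes to trajectory risk

We prove Theorem 2. Choose $f_0$ with $\eta:=h^2(S,Q_{f_0})\le\inf_fh^2(S,Q_f)+1/n$. Put

$$\ell_f=\log(q_f/q_{f_0}),\qquad\psi_f=\tanh(\ell_f/4),$$

so that $T(f_0,f)=\sum_i\psi_f(Y_i)$.

For fixed rules $g,g'$, the tokens of a path can be misleading in two ways:

$$A_L(g,g')=\{\|v_g\|\le2L,\ \|v_g-v_{g'}\|\le2L^{-4},\ |\ell_g-\ell_{g'}|>2L^{-2}\},$$

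$$B_L(g)=\{\|v_g\|\ge L/2,\ \ell_g>-L\}.$$

In the first event, nearby rules have different likelihoods. In the second, a distant rule has not been rejected.

**Lemma 12.** *Under $Q_{f_0}$, conditionally on any prompt, each of these events has probability at most $e^{-L^2/5}$.*

Appendix B gives the martingale proof.

Call a path an *outlier* if $S(y)>4Q_{f_0}(y)$. On outliers, $S\le4(\sqrt S-\sqrt{Q_{f_0}})^2$, so their total $S$-mass is at most $8\eta$. By Chernoff's bound, with probability at least $1-\delta/3$ the sample has at most $16n\eta+\log(3/\delta)$ outliers. On all other paths, the bounds of Lemma 12 hold under $S$ after multiplication by $4$.

**Step 1: counting exceptional paths.** Put $L_{j+1}=2^{L_j}$, and let $J$ be the least index with $L_J\ge M$. Then $J\le\log^*M$. For $0\le j\le J$, let $\pi_j$ be the map of Lemma 10 for $L=L_j$ and $\nu=S$. Given $f$, write $g_j=\pi_jf$.

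A path is *exceptional for $f$* if at least one of the following holds.

- (a) It is an outlier.
- (b) It satisfies $\|c_f^{L_j}-c_{g_j}^{L_j}\|>L_j^{-4}$ for some $j\le J$.
- (c) It lies in $A_{L_j}(g_j,g_{j+1})\cup B_{L_j}(g_{j+1})$ for some $j<J$.

Set $k_j=39d+\lceil\log(1/\delta)/\log L_j\rceil$, so that $L_j^{38d-k_j}\le\delta/L_j$. By Lemma 11, except with probability $2\delta/L_j$, every $f$ has fewer than $k_j$ sample paths of type (b) at level $j$.

For type (c) at level $j$, there are at most $L_{j+1}^{38d}$ pairs $(g_j,g_{j+1})$. For a fixed pair, the probability that at least $k$ non-outliers in the sample have type (c) is at most

$$\big(8ne^{-L_j^2/5}\big)^k\le L_{j+1}^{-k}.$$

So, except with probability $\delta/L_{j+1}$, every $f$ has fewer than $k_{j+1}$ such paths. This step is what permits exponential jumps between scales.

The failure probabilities for (b) and (c) sum to less than $\delta/3$, and $\sum_j1/\log L_j\le1$. Hence, with probability at least $1-2\delta/3$, every $f\in\mathcal F$ has at most

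$$\kappa:=C\,[\,n\eta+d(J+1)+\log(1/\delta)\,] \tag{12}$$

exceptional paths in the sample.

**Step 2: the remaining paths.** Take a path that is not exceptional for $f$. Since $\|v_f\|\le\sqrt M\le L_J$, there is a least $j$ with $\|v_f\|\le L_j$.

By (11), $\|v_f-v_{g_i}\|\le L_i^{-4}$ for $j\le i\le J$. For $j\le i<J$, we therefore have $\|v_{g_i}\|\le2L_i$ and $\|v_{g_i}-v_{g_{i+1}}\|\le2L_i^{-4}$. The path avoids $A_{L_i}(g_i,g_{i+1})$, so $|\ell_{g_i}-\ell_{g_{i+1}}|\le2L_i^{-2}$.

At the last level, the floor and Cauchy–Schwarz give

$$|\ell_f-\ell_{g_J}|\le2\sqrt{2M/\gamma}\,\|v_f-v_{g_J}\|\le2L_J^{-2}.$$

Summing over levels yields $|\ell_f-\ell_{g_j}|\le1/L_0$.

If $j=0$, this gives $\psi_f\le\psi_{g_0}+1/n$. If $j\ge1$, then $\|v_f\|>L_{j-1}$, so $\|v_{g_j}\|\ge L_{j-1}/2$. The path avoids $B_{L_{j-1}}(g_j)$, so $\ell_f\le1-L_0$ and $\psi_f\le-1+1/n$. In both cases $\psi_f\le\psi_{g_0}+1/n$.

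On the event of Step 1, we conclude that for all $f\in\mathcal F$,

$$T(f_0,f)\le T(f_0,\pi_0f)+1+2\kappa. \tag{13}$$

The right side involves only $L_0^{19d}$ fixed rules.

**Step 3: comparison in expectation.** Fix $f$, and put $g=\pi_0f$ and $L=L_0$. Discard the outliers, the paths with $\|c_f^L-c_g^L\|>L^{-4}$, and the paths in $A_L(g,f)\cup B_L(f)\cup B_L(g)$. By Markov's inequality and Lemma 12, the discarded $S$-mass is at most $8\eta+L^{-4}+12e^{-L^2/5}$.

On a remaining path there are two cases. Either (11) applies and $|\ell_f-\ell_g|\le2L^{-2}$, or both norms exceed $L$ and $\ell_f,\ell_g\le-L$. In each case $|\psi_f-\psi_g|\le1/n$. Thus

$$\mathbb E_S|\psi_f-\psi_{\pi_0f}|\le16\eta+2/n. \tag{14}$$

**Step 4: the estimator.** Proposition 3 of Baraud & Birgé (2018), for their function $(u-1)/(u+1)$, gives

$$\mathbb E_S\psi_f\le4\eta-\tfrac38h^2(S,Q_f),\qquad\mathbb E_S\psi_f^2\le3\sqrt2\,[\eta+h^2(S,Q_f)]. \tag{15}$$

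Apply $e^u\le1+u+u^2$ at $u=\psi_g/20$, followed by Markov's inequality and a union bound. With probability at least $1-\delta/3$, every value $g$ of $\pi_0$ satisfies

$$T(f_0,g)\le n\,\mathbb E_S\big[\psi_g+\psi_g^2/20\big]+20\log(3L_0^{19d}/\delta).$$

Combine this with (12)–(15), and note that $\frac38-\frac{3\sqrt2}{20}>\frac18$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$T(f_0,f)\le\Gamma-\frac n8h^2(S,Q_f),\qquad\Gamma=C\,[\,n\eta+d\log L_0+dJ+\log(1/\delta)\,].$$

In particular, $\sup_gT(f_0,g)\le\Gamma$. The definition of $\widehat f$ then gives $T(\widehat f,f_0)\le\Gamma+1$. Since $T$ is antisymmetric,

$$\frac n8h^2(S,Q_{\widehat f})\le\Gamma+T(\widehat f,f_0)\le2\Gamma+1.$$

Theorem 2 is trivial for $n<d$. For $n\ge d$, we have $\log L_0\le C\log(n\mathfrak s/\gamma)$, which proves the stated inequality. Appendix C removes the term $dJ$ when there is no feedback.

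Taking $\delta=1/3$ and solving for $n$ gives the upper bound in Theorem 3.

## 6 Lower bound and interpretation

Take an $N$-star at horizon $M$, with $N=\mathfrak s(M)\ge8$. Put $r_k=\lfloor1/a_k\rfloor$. Then $\frac12\le r_ka_k\le1$ and $\sum_kr_k\le M$.

Use two prompts. The first has probability $q=40\epsilon$. It visits each $s_k$ exactly $r_k$ times and is padded with blanks. The second visits only blanks.

For $j\ne k$, the triangle inequality gives

$$h_{s_k}(f_k,f_j)\ge(1-N^{-1/2})\sqrt{a_k}\ge\tfrac12\sqrt{a_k}.$$

Hellinger affinities multiply over independent tokens, so

$$h^2(Q_{f_j},Q_{f_k})\ge q\,(1-e^{-1/8})>4\epsilon.$$

Any estimate with error at most $\epsilon$ therefore identifies the true index.

For any two laws, $\mathrm{KL}(P\|P')\le2(2+\log\|P/P'\|_\infty)\,h^2(P,P')$ (Birgé & Massart, 1998, Lemma 5). The star conditions give $\sum_kr_kh^2_{s_k}(f_j,f_0)\le2$. Hence

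$$\mathrm{KL}(Q_{f_j}\|Q_{f_0})\le4q\,(2+\log(1/\gamma)).$$

By Fano's inequality, identifying a uniformly random index with probability $2/3$ requires

$$4nq\,(2+\log(1/\gamma))\ge\tfrac23\log N-\log2\ge\tfrac13\log N.$$

This proves the lower bound. Together with the no-feedback case of Theorem 2, it also proves the last sentence of Theorem 3.

The argument shows where deterministic and stochastic rules differ. In a deterministic star, one visit to $s_k$ reveals whether the rule deviates there. Under noise, each of the other states imitates a deviation with probability $e^{-O(n)}$. The learner must rule out all of them, and a longer horizon makes room for more.

## 7 Related work

**Horizon dependence under chain-of-thought supervision.** Joshi et al. (2025) introduced the deterministic model. Hanneke et al. (2026), Li (2026) and Altabaa et al. (2026) give horizon-free learners for it. Doron-Arad et al. (2026) introduced the stochastic model and compared trajectory supervision with one-step learning at accuracy $\epsilon/M$. They show that their comparison is tight using classes that grow with $M$. Corollary 4 shows that it loses nearly a factor $M$ for each fixed class satisfying our assumptions.

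**Learning trajectory laws.** Foster et al. (2024) obtain horizon-free Hellinger bounds for finite classes by maximum likelihood. Rohatgi et al. (2025) bring rho-estimation to the misspecified problem, and Jiang et al. (2026) study its polynomial-time approximability. The closest work is Dewasurendra (2026), from which we take the estimator and the form of the oracle inequality. That paper bounds the VC-subgraph dimension of the exact path likelihood. We approximate the likelihood on most paths instead, which lets the bound fall below $\log M$.

**Stars, envelopes and adaptive designs.** The star number comes from active learning (Hanneke & Yang, 2015). For independent samples with bounded label noise, an extra logarithm for rich classes appears in Massart & Nédélec (2006). Zhivotovskiy & Hanneke (2018) describe it through local entropy and relate it to the star number. Our lower bound is the trajectory form of this phenomenon.

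Bounding local entropy through an envelope is standard (Giné & Koltchinskii, 2006), and Lemma 9 is related to sensitivity sampling (Langberg & Schulman, 2010). The additional property we need is that the envelope also detects every distant rule. The enlarged ghost sample follows Komlós et al. (1992). Lattimore (2023) shows that adaptive covariates carry a real cost within a single sequence.

## 8 Conclusion

For stochastic rules with bounded logits and finite pseudo-dimension, the cost of a long horizon can be read from the one-step class. It is the logarithm of the largest visible star, up to class-dependent constants and an additive $\log^*M$.

Two questions remain. We do not know whether feedback can force unbounded sample complexity when the star number is bounded. We also do not know whether the factor $d$ in the first term of Corollary 4 can be removed.

## Reproducibility Statement

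The paper is entirely theoretical. Theorem 2 relies on Haussler's packing bound and the moment inequalities (15), each stated where it is used. The appendices contain all deferred proofs.

## A GHOST-SAMPLE PROOF

We prove Lemma 11. Drop the superscript $L$, and put $D_f(y)=\|c_f(y)-c_{\pi f}(y)\|$. Extend the sample to $N=nL\le L^2/300$ independent paths.

Suppose that some $f$ has $D_f>L^{-4}$ on at least $k$ of the first $n$ paths. Choose such an $f$ as a function of those paths. Lemma 10 and Markov's inequality give $S\{D_f>L^{-4}/2\}\le4L^{-4}$. So, with conditional probability at least $1/2$, every added path has $D_f\le L^{-4}/2$. Let $E$ be the event that some $f$ has both properties. It suffices to show that $\mathbb P(E)\le L^{38d-k}$.

Generate the data by first drawing $Y_1,\ldots,Y_N$ and then choosing a uniformly random $n$-subset $I$ of the indices as the real sample. Condition on the $N$ paths, and apply Lemma 10 to their empirical law. This gives a map $\pi'$, independent of $I$, such that on each of the $N$ paths

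$$\|c_f-c_{\pi'f}\|\le\sqrt{NL^{-12}}\le L^{-4}/4.$$

Define

$$U_f=\big\{i\le N:\|c_{\pi'f}(Y_i)-c_{\pi f}(Y_i)\|>\tfrac34L^{-4}\big\}.$$

This set depends only on the pair $(\pi'f,\pi f)$, so there are at most $L^{38d}$ such sets. It contains every index with $D_f>L^{-4}$ and no index with $D_f\le L^{-4}/2$.

On $E$, some $U_f$ therefore has at least $k$ elements and lies inside $I$. A fixed set of at least $k$ indices lies inside $I$ with probability at most $(n/N)^k=L^{-k}$. A union bound completes the proof.

## B MARTINGALE DETAILS

We prove Lemma 12. Work under $Q_{f_0}$ with the prompt fixed. Each state $s_t$ is determined before token $t$ is drawn.

### B.1 Distant rules

Given the past, the mean of $\sqrt{p_g(z_t\mid s_t)/p_{f_0}(z_t\mid s_t)}$ is $1-h^2_{s_t}(g,f_0)$. Iterating this identity gives

$$\mathbb E\exp\big(\ell_g/2+\|v_g\|^2\big)\le1.$$

By Markov's inequality, $B_L(g)$ has probability at most $\exp(L/2-L^2/4)\le e^{-L^2/5}$.

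### B.2 Nearby rules

At state $s_t$, write $p_0,p,p'$ for the probability vectors of $f_0,g,g'$. Put

$$e_t=h_{s_t}(g,g'),\qquad e_t^0=h_{s_t}(g,f_0),\qquad\lambda_t=\log(p/p').$$

The floor gives $|\lambda_t(a)|\le2|\sqrt{p(a)}-\sqrt{p'(a)}|/\sqrt\gamma$. Hence

$$\|\lambda_t\|\le b_t:=2\sqrt{2/\gamma}\,e_t.$$

Also $\|p-p'\|\le2\sqrt2\,e_t$ and $\|p-p_0\|\le2\sqrt2\,e_t^0$.

The increment $\lambda_t(z_t)$ of $\ell_g-\ell_{g'}$ has conditional mean $\langle p_0,\lambda_t\rangle$. Nonnegativity of KL divergence gives $0\le\langle p,\lambda_t\rangle\le\langle p-p',\lambda_t\rangle$. Therefore

$$|\langle p_0,\lambda_t\rangle|\le\big(\|p_0-p\|+\|p-p'\|\big)\|\lambda_t\|\le8\gamma^{-1/2}e_t(e_t^0+e_t).$$

On $A_L(g,g')$, Cauchy–Schwarz bounds the sum of these terms by $8\gamma^{-1/2}\cdot2L^{-4}\cdot3L\le L^{-2}$.

Let $X$ be the sum of the centered increments. On $A_L(g,g')$, we thus have $|X|>L^{-2}$ and $\sum_tb_t^2\le32L^{-8}/\gamma$. The bounds $b_t$ are predictable, so Hoeffding's lemma gives

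$$\mathbb E\exp\Big(uX-\tfrac{u^2}2\sum_tb_t^2\Big)\le1\qquad\text{for all }u\in\mathbb R.$$

Optimizing over $u$ bounds the probability of $A_L(g,g')$ by $2\exp(-\gamma L^4/64)\le e^{-L^2/5}$.

## C STATES WITHOUT FEEDBACK

### C.1 Removing the iterated logarithm

Suppose that the states depend only on the prompt $x$. Keep $\pi_0$ as in Section 5. For $j\ge1$, let $\pi_j$ depend on $x$, by applying Lemma 10 to a point mass at any path with prompt $x$. Exceptions of type (b) can then occur only at level $0$.

Given $x$, all the nets are fixed. By Lemma 12, the $S$-probability that a path is a non-outlier and has type (c) for *any* $f$ is at most

$$\sum_{j\ge0}8L_{j+1}^{38d}e^{-L_j^2/5}\le\sum_{j\ge0}8e^{-L_j^2/10}\le\frac1n.$$

The first inequality uses $L_j\ge300d$. With probability at least $1-\delta/6$, the sample has at most $2+\log(6/\delta)$ such paths.

So (12) holds without the term $dJ$. Step 2 treats one path at a time, and Steps 3 and 4 use only $\pi_0$. They apply unchanged.

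### C.2 Proof of Corollary 4

For the upper bound, group independent one-step examples into blocks of size $M$. Treat each block as a path with a prompt in $\mathcal X^M$. A rule with one-step error $e$ has block error $1-(1-e)^M$. If the block error is at most $\epsilon/2$, then $e\le\epsilon/M$. Apply the proper estimator of Theorem 2 to the blocks.

For the lower bound, use the star of Section 6. Draw state $s_k$ with probability $qr_k/M$, and otherwise draw the blank. The resulting one-step laws are separated in $h^2$ by at least $q/(8M)>4\epsilon/M$. Their KL divergences from the center are at most $4q(2+\log(1/\gamma))/M$. Fano's inequality gives $M$ times the earlier bound.

Substituting this bound on $\log\mathfrak s(M)$ into Theorem 3 gives the displayed inequality. If $\mathfrak s(M)<8$, the additive term absorbs $\log\mathfrak s(M)$.

## D STAR NUMBERS OF THE EXAMPLES

Semialgebraic classes and fixed ReLU networks have finite pseudo-dimension (Goldberg & Jerrum, 1995). So do fixed tanh networks (Karpinski & Macintyre, 1997). Theorem 3 therefore applies to all the classes below.

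### D.1 Noisy deterministic classes

The Hanneke–Yang star number $\mathfrak s_{\mathcal H}$ is the supremum of all $N$ for which there are rules $f_0,\ldots,f_N\in\mathcal H$ and states $s_1,\ldots,s_N$ with $f_j(s_k)\ne f_0(s_k)$ exactly when $j=k$.

After adding noise, every distance $h_s^2$ equals $0$ or $a=1-2\sqrt{\gamma(1-\gamma)}$. For $N\ge2$, Definition 1 forces the off-diagonal distances to vanish. Thus $\mathfrak s(M)=\min\{\mathfrak s_{\mathcal H},\lfloor aM\rfloor\}$ when this minimum is at least $2$, and $\mathfrak s(M)=1$ otherwise. Corollary 5 follows.

### D.2 The semialgebraic gap

We use a consequence of Basu & Roy (2010). A nonempty set in $\mathbb R^k$ defined by $O(k)$ integer polynomials, of bounded degree and with coefficients of bit size $O(k)$, contains a point of norm at most $2^{2^{O(k)}}$.

Suppose that $\mathfrak s$ is unbounded. For each $N$, introduce variables for $N+1$ parameters, $N$ states, the numbers $\sqrt{p_{\theta_j}(a\mid s_k)}$, and one real number $u$. Impose the defining formula of the class and the inequalities

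$$ua_k\ge N,\qquad Nh^2_{s_k}(\theta_j,\theta_0)\le a_k\quad(j\ne k).$$

This system is feasible. It has $O(N^2)$ variables and polynomials, bounded degree, and coefficients of size $O(N)$. It therefore has a solution with $u\le2^{2^{CN^2}}$.

Hence $\mathfrak s(M)\ge c\sqrt{\log\log M}$ for all large $M$. So $\log\mathfrak s(M)$ is $\Omega(\log\log\log M)$ and dominates $\log^*M$. Theorem 3 gives the dichotomy.

### D.3 The interval classes

Two rules either agree at $s$ or satisfy $h_s^2\asymp s^2$. For $N\ge2$, a star consists of points $s_k\gtrsim\sqrt{N/M}$ such that $I_{\theta_j}\triangle I_{\theta_0}$ contains $s_j$ and no other $s_k$.

At most two of the points lie in $I_{\theta_0}$, since an interval cannot omit a point while keeping points on both sides of it. List the remaining points in increasing order as $u_1<u_2<\cdots$. Each $u_j$ lies in an interval of the class that excludes its neighbors.

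For $(0,\theta]$, this allows only one such point. For $[\theta^2,\theta]$, it forces $u_{j-1}<u_{j+1}^2$. For $[\theta/2,\theta]$, it forces $u_{j-1}<u_{j+1}/2$. All points lie in $[cM^{-1/2},\frac12]$, so the first three upper bounds in the table follow. The fourth is $\mathfrak s(M)\le M$.

For the lower bounds, take $\theta_j=s_j$ for $0\le j\le N$, with pairwise disjoint intervals. In the last three rows, use respectively $s_j=2^{-3^j}$, $s_j=3^{-j}/2$, and distinct points of $[\frac14,\frac12]$. This completes the proof of Theorem 6.

### D.4 Polynomial path models

A $(p,D)$ polynomial path model has token probabilities that are ratios of polynomials of degree at most $D$ in $p$ parameters. For $\theta\in\mathbb R^p$ and prompt $i\in[p]$, let token $t$ equal $1$ with probability

$$\frac12+\frac1{4\,(1+(\theta_i-Mt)^2)}.$$

Give each of these prompts probability $q/p$, and give the remaining mass to a blank prompt.

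For $w\in[M]^p$, take $\theta=Mw$. On prompt $i$, token $w_i$ has mean $3/4$, and every other mean is within $1/(4M^2)$ of $1/2$. So the KL divergence from the law at $\theta=0$ is at most $Cq$. If $w$ and $w'$ differ in at least $p/2$ coordinates, their laws are separated in $h^2$ by at least $cq$.

Greedy selection gives at least $M^p/(2^pM^{p/2})\ge M^{p/4}$ words with this pairwise distance. Take $q=C\epsilon$ with $C$ large, and apply Fano's inequality. This proves Proposition 7.

### D.5 Networks

Both network classes have bounded logits, and hence a floor $\gamma$. For two Bernoulli laws with this floor and means differing by $u$,

$$u^2/2\le h^2\le u^2/(4\gamma).$$

**ReLU units.** Let $f_0$ have logit zero. With $s$ denoting the first input coordinate, let $f_j$ have logit

$$\big(s-\tfrac{j-1}N\big)_+-2\big(s-\tfrac jN\big)_++\big(s-\tfrac{j+1}N\big)_+.$$

At $s_k=k/N$, this equals $1/N$ if $k=j$ and $0$ otherwise. Thus $a_k\ge c/N^2$, and $\mathfrak s(M)\ge cM^{1/3}$.

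**Tanh units.** Given an $N$-star, put $u_{jk}=p_{f_j}(1\mid s_k)-p_{f_0}(1\mid s_k)$ and $G_{jk}=u_{jk}/u_{kk}$. Then

$$G_{kk}=1,\qquad G_{jk}^2\le\frac1{2\gamma N}\quad(j\ne k),\qquad|u_{kk}|\ge2\sqrt{\gamma/M}.$$

Let $p$ be the number of parameters. By compactness, $\theta\mapsto p_\theta(1\mid s)$ extends to a holomorphic function on a fixed complex neighborhood of the parameter cube, with a bound uniform in $s$. Its Chebyshev expansion therefore converges geometrically. Truncating at degree $C\log M$ in each variable gives error at most $\sqrt\gamma/(2M^2)$.

Use this approximation in the numerators $u_{jk}$. It produces a matrix $\widetilde G$ of rank at most $(C\log M)^p$ that is entrywise within $1/(2N)$ of $G$. On the other hand,

$$\operatorname{rank}\widetilde G\ge\frac{(\operatorname{tr}\widetilde G)^2}{\|\widetilde G\|_F^2}\ge c\gamma N.$$

Hence $\mathfrak s(M)=O((\log M)^p)$. Corollary 8 follows from Theorem 3.

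## E FURTHER SCOPE AND LIMITATIONS

The characterization needs an assumption such as the floor. Deterministic singletons have $\mathfrak s(M)=M$, yet their traces can be learned independently of the horizon (Li, 2026). In particular, Theorem 3 does not decide whether $\log M$ is necessary for logistic generators with unbounded logits.

A worst-case upper bound does survive without a floor. Mix every rule with weight $1/(nM)$ of the uniform law. This preserves pseudo-dimension, creates the floor $1/(nMK)$, and changes each trajectory law by at most $1/n$ in total variation. Apply Theorem 2 with $\mathfrak s(M)\le M$, and return the unmixed rule. The result is a proper oracle inequality with complexity $d\log(nMK)$ for every class of pseudo-dimension $d$.

Our lower bounds concern the trajectory law and the worst state map. A particular state map, or a single statistic such as the final token, may be easier to learn. The estimator is information-theoretic, and we make no claim about its running time.
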